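# A Linear-Time Gibbsian Approximation Scheme for Content Caching in Cellular Networks with Comparable Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how quickly Gibbs sampling finds a good placement of contents in base stations with overlapping cells. Requests are homogeneous in space and follow an arbitrary common popularity law. Each cell lies within unit distance of its base station and is star-shaped with respect to a disc of fixed radius $\rho$ around it. We show that a Gibbs sampler which uses one temperature per band of popularity ranks attains, in expectation, a fraction $1-\epsilon$ of the optimal hit rate after a constant number of updates per cache slot. The constant is very large, but it depends only on $\epsilon$ and $\rho$. It does not depend on the number, positions or density of the base stations, the cache size, the catalogue size or the popularities. This gives a linear-time approximation scheme. For the original single-temperature sampler, we prove a time-averaged additive guarantee with the same number of updates, up to a constant, when the locally available memory is comparable to the catalogue and one cache holds at most a quarter of it. Both results rest on an entropy inequality that holds at every fixed temperature and is uniform in the catalogue size and the number of neighbours, provided the memory per unit area is at most a constant times the catalogue size. Finally, we give a finite-time guarantee for unknown popularities and known cells.

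## I. Introduction

Storing popular contents at base stations (BSs) relieves the backhaul of a cellular network. When cells overlap, a user can be served from several caches. Neighbouring BSs should then store different contents for the sake of the area they share, but popular contents for the sake of the area they cover alone. This couples the decisions of all BSs in the network.

Chattopadhyay, Błaszczyszyn and Keeler [1] proposed to let each BS repeatedly resample its cache from a Gibbs distribution, given the caches of its neighbours. They proved convergence to an optimal placement under slow cooling. However, their bound on the rate of convergence at a fixed temperature needs at least of the order of $N^N$ iterations for $N$ BSs. Their simulations settle much sooner, and they left rate guarantees under cooling and learning open.

The number of BSs is only one of the difficulties. Caches and catalogues are large, and in a dense deployment each cell meets many others. Thus even a small region of the plane contains an arbitrarily large optimization problem. *We show that, for star-shaped cells of comparable size and spatially homogeneous demand, none of these quantities affects the number of Gibbs updates per cache slot that is needed to get within $\epsilon$ of the optimum. To cover all deployments and all popularity laws, we let the temperature vary with the popularity rank instead of with time.*

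### A. Related Work

The authors of [2] showed that content placement is NP-hard for general user–cache connections. They gave a greedy $1/2$-approximation, and the ratio $1-(1-1/d)^d$ when each user reaches at most $d$ caches. The paper [3] optimizes over placements that are independent across BSs. The authors of [4] showed that best responses reach a Nash equilibrium in polynomial time for discs centred on a grid, under a scaling condition on the popularities. Such an equilibrium need not be optimal, and their guarantee for annealing is asymptotic. The guarantees for the request-driven policy of [5] are also asymptotic. The paper [6] gives an exact algorithm that is fixed-parameter tractable in the number of caches. Approximation schemes are known for geometric maximum coverage with a single budget [7], [8], whereas here many contents compete for the memory of each BS. We know of no earlier approximation scheme for the model of [1] with unbounded cache size, catalogue size and density.

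In game theory, Gibbs sampling is known as log-linear learning. The finite-time bound of [9] for general potential games is exponential in the number of players. The bound of [10] is nearly linear in the number of players, but exponential in the numbers of player types and actions.

We borrow several ideas. Using entropy dissipation to obtain local equilibrium without global mixing goes back to Holley [11], and was developed as an algorithmic tool in [12]. Our Theorem 1 is a version, with an additive error, of approximate tensorization of entropy, which is proved in [13] at high temperature. Splitting entropy into a coarse and a fine part is a standard device; see [14]. Randomly shifted grids are due to [15]. The new step in Theorem 1 is to take a *random grouping of the catalogue* as the coarse variable. This reduces a dense network with large caches to sparse networks with small catalogues.

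### B. Organization and Our Contribution

- Section II describes the model.
- Section III treats the sampler of [1], unchanged. When the memory density is bounded relative to the catalogue, we prove the entropy inequality (Theorem 1) and an additive guarantee on the time-averaged hit rate (Theorem 2).
- Section IV contains our main result (Theorem 3). Under an assumption on cell shapes alone, a banded sampler is within a factor $1-O(\epsilon)$ of optimal after a constant number of updates per slot.
- Section V treats unknown popularities and the filling of real caches (Theorem 4).
- Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Notation

### A. Network Model

There are $N$ BSs at arbitrary points $y_1,\dots,y_N$ of the plane. BS $j$ covers a Borel set $\mathcal C_j$, its *cell*. We choose the unit of length so that $\mathcal C_j$ lies in the closed unit disc around $y_j$. Area is denoted by $|\cdot|$, so $|\mathcal C_j|\le4$. Let $\mathcal C=\bigcup_j\mathcal C_j$. A *grid square* is a set $[a,a+1)\times[b,b+1)$ with $a,b\in\mathbb Z$.

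### B. Content Request Process

There are $M$ contents of equal size. Requests for content $i$ form a Poisson process on $\mathcal C$, with intensity $\lambda_i$ per unit area and time, independently over $i$. We assume $\lambda_1\ge\dots\ge\lambda_M\ge0$ and $\lambda=\sum_i\lambda_i>0$. The total request rate is $\Lambda=\lambda|\mathcal C|$.

### C. Content Caching at BSs

Each BS has $K<M$ *slots*, which hold distinct contents. For a configuration $B$ of all caches, $U_i(B)$ is the union of the cells of the BSs that hold content $i$. As in [1], the sampler acts on *virtual* caches, which are lists of content names. Real caches are considered in Section V.

### D. Cache Hit Rate Maximization Problem

The hit rate and its optimum are
$$h(B)=\sum_i\lambda_i|U_i(B)|,\qquad h^*=\max_B h(B).$$
We seek a configuration with hit rate close to $h^*$ using $O(NK)$ local updates. Throughout, $0<\epsilon<1/6$.

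## III. Convergence Rate of Basic Gibbs Sampling

### A. An entropy inequality at a fixed temperature

We will apply the sampler to parts of a network, so we define it in slightly greater generality. A *system* consists of BSs with cells as in Section II-A, a number $K_j\ge0$ of slots at BS $j$, and $m$ contents with weights $w_i\ge0$. Let $n=\sum_jK_j$. A *state* $x$ assigns a content $x_s$ to each slot $s$, with no repetition inside a BS. The Gibbs distribution is
$$\pi(x)\propto e^{f(x)},\qquad f(x)=\sum_iw_i|U_i(x)|.$$
The network at inverse temperature $\beta$ is the system with $K_j=K$, $m=M$ and $w_i=\beta\lambda_i$.

> **Algorithm 1.** At each iteration, choose a slot $s$ uniformly at random and redraw $x_s$ from $\pi(\cdot\mid x_{-s})$, where $x_{-s}$ is the state of the other slots.

This is the sampler called MGSCP in [1]. When all caches have the same size, the results of this section also hold for its *whole-cache version* [1, Algorithm 1], which redraws all slots of a uniformly chosen BS. We write $V(t)$ for the state after $t$ iterations and $\mu_t$ for its law.

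Let $D(\cdot\|\cdot)$ denote relative entropy. For a law $\mu$ on states, define
$$D_s(\mu)=\mathbf E_\mu D\big(\mu(\cdot\mid x_{-s})\,\|\,\pi(\cdot\mid x_{-s})\big),\qquad \mathcal E(\mu)=\sum_sD_s(\mu).$$
We call a system *$(W,\kappa)$-bounded* if $K_j\le m/2$ and $w_i|\mathcal C_j|\le W$ for all $i,j$, and the BSs in any grid square have at most $\kappa m$ slots in total.

**Theorem 1.** *For all $\alpha,W,\kappa>0$ there is $C=C(\alpha,W,\kappa)\ge1$ such that, for every $(W,\kappa)$-bounded system and every law $\mu$,*
$$D(\mu\|\pi)\le\alpha n+C\,\mathcal E(\mu).\tag{1}$$
*Consequently, under Algorithm 1,*
$$D(\mu_t\|\pi)\le\alpha n+\Big(1-\frac1{Cn}\Big)^tD(\mu_0\|\pi).\tag{2}$$

*Proof:* See Appendix B. ∎

**Remark 1.** A uniformly random start has $D(\mu_0\|\pi)\le Wn$. Hence the relative entropy per slot is at most $2\alpha$ after $O(n)$ iterations. This does not assert mixing in total variation, which we do not need.

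**Remark 2.** Theorem 1 makes no assumption on cell shapes. Its proof is unchanged if $w_i|\cdot|$ is replaced by any measure that gives each cell mass at most $W$. So it also covers popularities that depend on location.

### B. The hit rate of the basic sampler

From now on we need the cells to be regular and of comparable size.

**Assumption 1.** For a fixed $\rho\in(0,1]$, each cell $\mathcal C_j$ contains the disc of radius $\rho$ around $y_j$, and is star-shaped with respect to every point of that disc.

Every convex cell containing that disc qualifies. There is no bound on how many cells overlap.

**Theorem 2.** *Given $\epsilon,\rho,\kappa$, there is $\gamma_0$, and for each $\gamma\ge\gamma_0$ a constant $C=C(\epsilon,\rho,\kappa,\gamma)$, with the following property. Suppose that Assumption 1 holds, that $K\le M/4$, and that each grid square contains at most $\kappa M$ slots. Let $\mathcal C_{\rm thin}$ be the set of points of $\mathcal C$ whose covering BSs have fewer than $M/\kappa$ slots in total. Run Algorithm 1 with $\beta=\gamma M/\lambda$ from a uniformly random state. Then, for all popularities and all $t\ge CNK$,*
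$$\frac1t\sum_{v=0}^{t-1}\mathbf E\,h(V(v))\ \ge\ h^*-\epsilon\Lambda-\lambda|\mathcal C_{\rm thin}|.$$

*Proof:* See Appendices C and D. ∎

**Remark 3.** If $K\ge M/\kappa$, then $\mathcal C_{\rm thin}$ is empty, and the time-averaged hit probability is within $\epsilon$ of the optimum.

**Remark 4.** The order $NK$ is the best possible for single-slot updates. Take disjoint congruent cells, $M=4K$, and $K$ equally popular contents that receive all requests. A uniform start has expected hit rate $h^*/4$, and one update adds at most $h^*/(NK)$.

## IV. Varying $\beta$ with the Popularity Rank

Theorem 2 ties the local memory to the catalogue size. In a general deployment, sparse areas must choose among very popular contents, while dense areas must choose among unpopular ones. These choices involve very different differences in hit rate. We therefore divide the ranks into bands and give each band its own temperature.

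We use the following constants, which depend only on $\epsilon$ and $\rho$:
$$\eta=\frac{\epsilon\rho^3}{256},\quad T=2^{\lceil25/\eta^2\rceil},\quad L=\Big\lceil\frac4\epsilon\Big\rceil,\quad q=\Big\lceil\frac{4TL^2}{\epsilon\rho^2}\Big\rceil,\quad Q=q^L,\quad\gamma=\frac{8QT}{\epsilon\rho^2}.$$

A *pixel* is a closed square of the grid $\eta\mathbb Z^2$. The *core* $\mathcal P_j$ of BS $j$ is the union of the pixels contained in $\mathcal C_j$. BSs with the same core form a *type*. Type $\tau$ has core $\mathcal P_\tau$ and $n_\tau$ slots in total. The cells of BSs of one type overlap, so these BSs are neighbours.

We set $\lambda_i=0$ for $i>M$. A *blank* is a fictitious content of intensity zero, and the indices $i>M$ are blanks. A slot holding a blank is regarded as empty.

> **Algorithm 2.**
> 1. Draw one number $\sigma$, common to the network, uniformly from $\{1,\dots,L\}$. Put $b_0=0$ and $b_r=q^\sigma Q^{r-1}$ for $r\ge1$. Band $r$ is $\mathcal I_r=\{b_{r-1}+1,\dots,b_r\}$. Its top intensity is $\bar\lambda_r=\lambda_{b_{r-1}+1}$.
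> 2. Each type $\tau$ numbers its slots $1,\dots,n_\tau$. A slot belongs permanently to the band that contains its number.
> 3. System $r$ consists of the slots of band $r$, with cores in place of cells. Its catalogue is $\mathcal I_r$ together with $|\mathcal I_r|$ further blanks. Its weights are $w_i=\gamma\lambda_i/\bar\lambda_r$, or zero if $\bar\lambda_r=0$.
> 4. Start each system in a uniformly random state. Each slot has an independent Poisson clock of rate one. When the clock rings, the slot redraws its content from the conditional Gibbs distribution of its system.

Let $V(t)$ be the resulting configuration at time $t$. By then each slot has been updated $t$ times on average. An update needs only the virtual caches of neighbouring BSs.

**Theorem 3.** *There is $t_0=t_0(\epsilon,\rho)$ such that, for every network satisfying Assumption 1, all $K$ and $M$, and all popularities, Algorithm 2 satisfies*
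$$\mathbf E\,h(V(t))\ge(1-6\epsilon)\,h^*\qquad\text{for all }t\ge t_0.$$

*Proof:* See Appendices C and E. ∎

**Corollary 1.** *Fix $\epsilon$ and $\rho$, and let Assumption 1 hold. Given the cores and the sorted popularities, a configuration with expected hit rate at least $(1-6\epsilon)h^*$ can be computed in expected time $O(NK)$. Here arithmetic operations, exponentials, random draws and hash-table accesses have unit cost.*

*Proof:* Group the BSs into types by hashing their cores. Maintain hash tables for the contents of each cache, and for the number of slots that provide a given content to a given pixel. To update a slot, empty it and propose a uniform content of its system. Reject the proposal if the BS already holds it. Otherwise accept it with probability $e^{g-4\gamma}$, where $g\in[0,4\gamma]$ is the resulting increase of $f$. Repeating until acceptance gives an exact sample. A trial reads at most $4/\eta^2$ counters and succeeds with probability at least $e^{-4\gamma}/2$. The initial state is also drawn by rejection. The expected number of updates is $t_0NK$. Filling the empty slots at the end cannot lower the hit rate. ∎

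**Remark 5.** The core of a disc can be computed in constant time. The proof of Theorem 3 involves the cache sizes only through the numbers $n_\tau$, so the theorem also holds when BSs have different cache sizes.

## V. Learning Content Popularities and Updating Real Caches

Now suppose that the cores are known and the popularities are not. As in [1], request counts may be shared among the BSs. Let
$$\bar K=\frac{K\sum_j|\mathcal C_j|}{|\mathcal C|}$$
be the mean number of slots that a user can reach.

> **Algorithm 3.** Compute the empirical frequencies $\hat p_i$ of the first $n_0$ requests in the network. Run Algorithm 2 on these frequencies, sorted, until its time $t_0$. Then freeze the virtual configuration $V$. Afterwards, if a request for content $i$ misses and some covering BS lists $i$ in $V$, one such BS downloads and stores it. If necessary, that BS evicts a content that it does not list in $V$. Real caches do not change otherwise.

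**Theorem 4.** *Under Assumption 1 and Algorithm 3, for any initial real caches, the expected number of real hits in the period of length $\Delta$ after freezing is at least*
$$\Delta\Big[(1-6\epsilon)h^*-2\Lambda\sqrt{\bar K/n_0}\Big]-NK.$$

*Proof:* Let $p_i=\lambda_i/\lambda$, and let $\hat h$ be the hit rate for the intensities $\lambda\hat p_i$. For any configuration $B$, the numbers $a_i=|U_i(B)|/|\mathcal C|$ lie in $[0,1]$ and have sum at most $\bar K$. By the Cauchy–Schwarz inequality,
$$|\hat h(B)-h(B)|\le\xi:=\Lambda\sqrt{\bar K}\,\|\hat p-p\|_2.$$
Also $\mathbf E\|\hat p-p\|_2^2\le1/n_0$. Applying Theorem 3 to $\hat h$, conditionally on $\hat p$, gives
$$\mathbf E\,h(V)\ge(1-6\epsilon)h^*-2\mathbf E\xi\ge(1-6\epsilon)h^*-2\Lambda\sqrt{\bar K/n_0}.$$
Later requests are independent of $V$, so $V$ would serve $\Delta\,\mathbf Eh(V)$ of them in expectation. Whenever one of these misses, a new entry of $V$ is placed permanently in a real cache. This happens at most $NK$ times. ∎

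**Remark 6.** Thus $\lceil\bar K/\epsilon^2\rceil$ requests, counted over the whole network, reduce the loss in hit probability due to learning to $2\epsilon$.

## VI. Conclusion

For homogeneous demand and star-shaped cells of comparable size, Gibbs sampling with rank-dependent temperatures is a distributed linear-time approximation scheme for content placement. When local memory and catalogue are comparable, the sampler of [1] itself has an additive guarantee within the same order of iterations.

Several questions remain. (i) Our constants are iterated exponentials in $1/\epsilon$ and $1/\rho$. The results determine how the running time scales with the network, but they do not certify practical running times. (ii) We have not treated cells whose sizes differ by an unbounded factor. (iii) Theorem 1 allows location-dependent popularities, but Theorems 2–4 do not. (iv) We have assumed that the cell geometry is known.

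## Appendix A: Facts about Relative Entropy

We use the chain rule, convexity and data processing for $D$, together with four known facts about finite spaces. The first three can be found in [16, Chapters 4 and 8]; the third is due to Marton [17].

**(F1)** For every function $\varphi$, $\ \mathbf E_\mu\varphi\le D(\mu\|\nu)+\log\mathbf E_\nu e^\varphi$.

**(F2)** If $\nu=\prod_a\nu_a$, then $D(\mu\|\nu)\le\sum_a\mathbf E_\mu D(\mu(\cdot\mid x_{-a})\|\nu_a)$.

**(F3)** If $\nu$ is a product of $n$ factors and $\varphi$ is $c$-Lipschitz for the Hamming distance, then $|\mathbf E_\mu\varphi-\mathbf E_\nu\varphi|\le c\sqrt{nD(\mu\|\nu)/2}$.

**(F4)** Let $\mathcal X$ be a finite set of tuples that is connected under changes of one coordinate. There is a finite $C_0(\mathcal X)$ such that every law $\pi$ on $\mathcal X$ with $\max\pi/\min\pi\le b$ satisfies $D(\mu\|\pi)\le bC_0\sum_sD_s(\mu)$ for all $\mu$.

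For uniform $\pi$, (F4) follows from the positivity of the log-Sobolev constant of an irreducible finite chain [18], together with $\mathrm{Var}\sqrt g\le\mathrm{Ent}\,g$. The general case is the perturbation argument of [19]. With $g=\mu/\pi$, both $D(\mu\|\pi)$ and $D_s(\mu)$ are infima of $\mathbf E_\pi[g\log(g/c)-g+c]$, over positive constants $c$ and over positive functions $c(x_{-s})$ respectively. The integrand is nonnegative, so passing to the uniform law and back costs at most the factor $b$.

## Appendix B: Proof of Theorem 1

Let $k,\ell,d$ be positive integers, to be chosen at the end in this order. Put
$$A=W+\log(4k),\qquad J=2\mathcal E(\mu)+\frac{2ne^W}k.$$

If $m\ge k$, divide the catalogue uniformly at random into $\lfloor m/k\rfloor$ groups of prescribed sizes between $k$ and $2k$. If $m<k$, use a single group. We write $\langle\cdot\rangle$ for the average over the grouping.

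The *label* $z_s$ of slot $s$ is the group $G$ that contains $x_s$. For a law on contents or states, a hat denotes the induced law on labels. Let $\nu$ be the product law on labels with marginals $\nu_s(G)=|G|/m$.

**Step 1: the labels are nearly independent.** We show that
$$\langle D(\hat\mu\|\nu)\rangle\le J,\qquad\langle D(\hat\pi\|\nu)\rangle\le J.\tag{3}$$
Given $s$ and $x_{-s}$, write $a=\mu(\cdot\mid x_{-s})$ and $p=\pi(\cdot\mid x_{-s})$. By (F2) and convexity,
$$D(\hat\mu\|\nu)\le\sum_s\mathbf E_\mu D(\hat a\|\nu_s).$$
By (F1) and data processing,
$$D(\hat a\|\nu_s)=D(\hat a\|\hat p)+\mathbf E_{\hat a}\log\frac{\hat p}{\nu_s}\le2D(a\|p)+\log\sum_G\frac{p(G)^2}{\nu_s(G)}.$$
If $m<k$, the last logarithm is zero, so let $m\ge k$. At least $m/2$ contents are admissible for slot $s$, and their probabilities differ by a factor of at most $e^W$. Hence $p_i\le2e^W/m$ for all $i$.

Two given contents both fall in $G$ with probability at most $\nu_s(G)^2$. Therefore
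$$\langle p(G)^2\rangle\le\nu_s(G)^2+\nu_s(G)\sum_ip_i^2,$$
and the sum inside the logarithm has average at most $1+2e^W/k$. Jensen's inequality gives the first bound in (3). The second is the case $\mu=\pi$, for which $\mathcal E=0$.

**Step 2: the labels carry little relative entropy.** Let $c_{j,G}(z)$ be the number of slots of BS $j$ with label $G$. Call $z$ *feasible* if $c_{j,G}(z)\le|G|$ for all $j,G$. Both $\hat\mu$ and $\hat\pi$ are supported on feasible labellings.

Suppose that feasible $z$ and $z'$ differ exactly on a set $S$ of slots. Consider any filling of the slots outside $S$ that has the common labels and no repetition inside a BS. It has between $1$ and $(2k)^{|S|}$ completions with labels $z$, and each completion raises $f$ by an amount in $[0,W|S|]$. The same is true for $z'$. Thus
$$\hat\pi(z)/\hat\pi(z')\le(2ke^W)^{|S|},\qquad\nu(z')/\nu(z)\le2^{|S|}.$$
So $\psi=\log(\hat\pi/\nu)$ is $A$-Lipschitz on feasible labellings. Extend it to an $A$-Lipschitz function on all labellings. Since $\mathbf E_{\hat\pi}\psi=D(\hat\pi\|\nu)\ge0$,
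$$D(\hat\mu\|\hat\pi)=D(\hat\mu\|\nu)-\mathbf E_{\hat\mu}\psi\le D(\hat\mu\|\nu)+\mathbf E_{\hat\pi}\psi-\mathbf E_{\hat\mu}\psi.$$
Compare both expectations with $\mathbf E_\nu\psi$ by (F3). Then (3) and Jensen's inequality give
$$\langle D(\hat\mu\|\hat\pi)\rangle\le J+2A\sqrt{nJ/2}.\tag{4}$$

**Step 3: discarding a few slots.** Divide the plane into $\ell\times\ell$ *blocks*. A *border slot* is a slot whose BS is within distance one of a block boundary. By averaging over translations, we may place the blocks so that there are at most $4n/\ell$ border slots. Let $c_{b,G}(z)$ be the number of non-border slots in block $b$ with label $G$.

Given $z$, let $R=R(z)$ consist of:

- the border slots;
- the slots of BS $j$ with label $G$, whenever $c_{j,G}=|G|$;
- for each $b$ and $G$, all but the first $d$ of the slots counted by $c_{b,G}$, in some fixed order.

Then $|R|\le4n/\ell+\Gamma(z)$, where
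$$\Gamma=\sum_{b,G}(c_{b,G}-d)_++4\sum_{j,G}\big(c_{j,G}-\tfrac34|G|\big)_+$$
is $5$-Lipschitz. We first bound its mean under $\nu$.

A block has at most $\kappa m(\ell+1)^2$ non-border slots. For each of them, the expected number of others with the same label is at most $2k\kappa(\ell+1)^2$. By Markov's inequality, the first sum has mean at most $2nk\kappa(\ell+1)^2/d$.

The second sum is zero if $m<k$. Otherwise $c_{j,G}$ is binomial with mean $K_j|G|/m\le|G|/2$, so
$$\big(c_{j,G}-\tfrac34|G|\big)_+\le\frac{(c_{j,G}-\mathbf E_\nu c_{j,G})^2}{|G|}.$$
The right side has mean at most $K_j/m$. Summing over $j$ and $G$ gives at most $n/k$. By (F3) and (3),
$$\langle\mathbf E_\mu|R|\rangle\le n\Big(\frac4\ell+\frac{2k\kappa(\ell+1)^2}d+\frac4k\Big)+5\sqrt{nJ/2}.\tag{5}$$

Now reveal the contents of the slots in $R$ one at a time, given $z$. The next slot $s$, at BS $j$, can hold any content of group $z_s$ that has not been revealed at $j$. Transposing two such contents in the cache of $j$ is a bijection on states. It preserves $z$ and the revealed values, and it changes $f$ by at most $W$. So each possible value has conditional $\pi$-probability at least $e^{-W}/(2k)\ge e^{-A}$. It follows that
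$$D\big(\mu(x_R\in\cdot\mid z)\,\|\,\pi(x_R\in\cdot\mid z)\big)\le A|R|.\tag{6}$$

**Step 4: the remaining slots form small independent pieces.** Fix $z$ and $x_R$. Divide the slots outside $R$ into *pieces* according to their block and label.

Pieces with different labels use different contents, and pieces in different blocks cover disjoint regions. So $f$ is a constant plus a sum of one term per piece. The ban on repetitions also links only slots in the same piece. Hence $\pi(\cdot\mid z,x_R)$ is a product over the pieces.

A piece has at most $d$ slots. Within it, each BS fills its slots with distinct contents from a list of at most $2k$ contents. The list is longer than the number of these slots, because pairs with $c_{j,G}=|G|$ were discarded. With a spare content available, any filling can be reached from any other by single-slot changes.

Up to renaming, only finitely many state spaces of this kind exist. The probabilities within a piece differ by a factor of at most $e^{Wd}$. So (F4) holds on every piece with a common constant $C_1=C_1(W,k,d)$.

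Apply (F2) to the product over pieces and (F4) inside each piece. This gives
$$\mathbf E_\mu D\big(\mu(\cdot\mid z,x_R)\,\|\,\pi(\cdot\mid z,x_R)\big)\le C_1\sum_s\mathbf E_\mu D\big(\mu(\cdot\mid x_{-s},z_s)\,\|\,\pi(\cdot\mid x_{-s},z_s)\big)\le C_1\mathcal E(\mu).\tag{7}$$
The last inequality is the chain rule for $x_s$ and its label.

**Step 5: choice of constants.** Expand $D(\mu\|\pi)$ by the chain rule, revealing first $z$, then $x_R$, then the rest. Average over the grouping and use (4)–(7):
$$D(\mu\|\pi)\le J+7A\sqrt{nJ/2}+An\Big(\frac4\ell+\frac{2k\kappa(\ell+1)^2}d+\frac4k\Big)+C_1\mathcal E(\mu).$$
We have $7A\sqrt{nJ/2}\le\alpha n/4+25A^2J/\alpha$. Since $A$ grows only logarithmically in $k$, we can choose $k$ so that
$$\Big(1+\frac{25A^2}\alpha\Big)\frac{2e^W}k+\frac{4A}k\le\frac\alpha4.$$
Next choose $\ell$ with $4A/\ell\le\alpha/4$, and then $d$ with $2Ak\kappa(\ell+1)^2/d\le\alpha/4$. This proves (1) with $C=2+50A^2/\alpha+C_1$.

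**Step 6: the dynamics.** By the chain rule, redrawing slot $s$ lowers $D(\mu\|\pi)$ by exactly $D_s(\mu)$. By convexity,
$$D(\mu_{t+1}\|\pi)\le D(\mu_t\|\pi)-\mathcal E(\mu_t)/n.\tag{8}$$
Redrawing a whole cache lowers the relative entropy by at least $D_s(\mu)$ for each of its slots, and hence by at least their average. So (8) also holds for the whole-cache version. Substituting (1) into (8) and iterating gives (2). ∎

## Appendix C: Cores and Plans

In this appendix Assumption 1 holds, and $\eta$, $T$, cores and types are as in Section IV.

**Lemma 1.**

*(a) For every set $\mathcal J$ of BSs, $\big|\bigcup_{j\in\mathcal J}\mathcal P_j\big|\ge(1-\epsilon)\big|\bigcup_{j\in\mathcal J}\mathcal C_j\big|$.*

*(b) Each core $\mathcal P_j$ contains $y_j$ and has area at least $\rho^2$.*

*(c) At most $T$ distinct cores meet any axis-parallel unit square.*

*Proof:* (a) Let $U=\bigcup_{\mathcal J}\mathcal C_j$ and $\delta=\epsilon\rho^2/64$. Tile the plane with half-open squares of side $\rho/2$. Consider a tile with centre $o$ that contains BSs of $\mathcal J$, and let $U_o$ be the union of their cells. This set lies within distance $3/2$ of $o$, so $|U_o|\le8$.

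Each of these cells is star-shaped with respect to every point within distance $\rho/2$ of $o$. So if $v$ belongs to the cell, then the cell contains the disc of radius $\delta\rho/2$ around $(1-\delta)v+\delta o$. Since $\sqrt2\,\eta<\delta\rho/2$, the centre of that disc lies in the core.

The cores therefore cover $(1-\delta)U_o+\delta o$. They miss an area of at most $2\delta|U_o|\le16\delta$ in $U_o$. Each occupied tile lies in $U$, so there are at most $4|U|/\rho^2$ such tiles. The total area missed is at most $64\delta|U|/\rho^2=\epsilon|U|$.

(b) The first claim holds because $\sqrt2\,\eta<\rho$. The second follows from (a) and $|\mathcal C_j|\ge3\rho^2$.

(c) Such a core lies in the concentric square of side $5$, which contains at most $25/\eta^2$ pixels. ∎

A *plan* $\mathcal A$ assigns to each type a set $\mathcal A_\tau$ of at most $n_\tau$ contents. Its *value* is
$$H(\mathcal A)=\sum_i\lambda_i\Big|\bigcup_{\tau:\,i\in\mathcal A_\tau}\mathcal P_\tau\Big|.$$
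Let $H^*$ be the largest value of a plan. Pooling the contents of an optimal configuration within each type gives a plan. So Lemma 1(a) implies
$$H^*\ge(1-\epsilon)h^*.\tag{9}$$

**Lemma 2.** *Consider a system with $m$ contents and weights $w_i=\beta\lambda_i$, where $\beta>0$, in which each BS covers at least its core. Suppose that its slots belong to at most $\theta$ types. Let $\mathcal A$ be a plan that uses only contents of the system and gives no type more contents than it has slots in the system. Then every law $\mu$ satisfies*
$$\mathbf E_\mu\sum_i\lambda_i|U_i(x)|\ge H(\mathcal A)-\frac{m\theta+D(\mu\|\pi)}\beta.$$

*Proof:* Let $u$ be the uniform law on states. Fix $a=|\mathcal A_\tau|$ slots of type $\tau$. Under $u$, they hold any given sequence of distinct contents with probability at least $m^{-a}$. So they hold the set $\mathcal A_\tau$ with probability at least $a!/m^a\ge e^{-m}$. Different types are independent under $u$, and therefore
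$$\log\mathbf E_ue^f\ge\beta H(\mathcal A)-m\theta.$$
The lemma follows from the identity $\mathbf E_\mu f=\log\mathbf E_ue^f+D(\mu\|u)-D(\mu\|\pi)$. ∎

## Appendix D: Proof of Theorem 2

We prove the bound with $5\epsilon$ in place of $\epsilon$, which suffices. Rescale the intensities so that $\lambda=M$. Then $\beta$ equals the parameter $\gamma$ of the theorem, and $\Lambda=M|\mathcal C|$. Let $\theta$ be the number of types and $c=(3\kappa+T)/\rho^2$.

Choose one BS in each occupied grid square. The discs of radius $\rho$ around these BSs lie in $\mathcal C$ and cover no point more than nine times. So at most $3|\mathcal C|/\rho^2$ grid squares are occupied. Lemma 1 also gives $\theta\rho^2\le T|\mathcal C|$. Hence
$$n\le c\Lambda,\qquad M\theta\le c\Lambda.$$

The weights $\beta\lambda_i$ are not bounded, so we treat the most popular contents separately. Fix thresholds $2\le\Theta<\Theta'$. Call content $i$ *heavy* if $\lambda_i>\Theta'$. The heavy contents form a fraction $\delta\le1/\Theta'$ of the catalogue.

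Let $\mu$ be any law. For a slot $s$ of BS $j$, put
$$g_s(i)=\lambda_i|\mathcal C_j\setminus U_i(x_{-s})|.$$
Let $u_s$ be uniform on the contents admissible for $s$, let $Z_s=\mathbf E_{u_s}e^{\beta g_s}\ge1$, and let $a_s=\mu(\cdot\mid x_{-s})$. Since $\sum_sg_s(x_s)\le h(x)\le\Lambda$,
$$\sum_s\mathbf E_\mu\big[D(a_s\|u_s)+\log Z_s\big]=\mathcal E(\mu)+\beta\,\mathbf E_\mu\sum_sg_s(x_s)\le F:=\mathcal E(\mu)+\beta\Lambda.\tag{10}$$
Both terms in the brackets are nonnegative.

**Heavy contents occupy few slots.** Let $n_{\rm hv}$ be the number of slots that they occupy. We have $u_s(\text{heavy})\le2/\Theta'$. Apply (F1) to $\log\Theta'$ times the indicator of the heavy contents, and use (10):
$$\mathbf E_\mu n_{\rm hv}\le\frac{F+2n}{\log\Theta'}.\tag{11}$$

**Heavy contents are available almost everywhere outside $\mathcal C_{\rm thin}$.** Suppose $\delta>0$. The function $g_s$ is nonnegative and vanishes on inadmissible contents, so $Z_s\ge M^{-1}\sum_ie^{\beta g_s(i)}$. Jensen's inequality over the heavy contents gives
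$$\frac\beta M\sum_{i\text{ heavy}}g_s(i)\le\delta\log\frac{Z_s}\delta.$$
Every point of $\mathcal C\setminus\mathcal C_{\rm thin}$ is covered by at least $M/\kappa$ slots. Therefore
$$\sum_sg_s(i)\ge\frac M\kappa\,\lambda_i\,|\mathcal C\setminus(\mathcal C_{\rm thin}\cup U_i(x))|.$$
Sum over $s$, and use (10) together with $\delta\log(1/\delta)\le\sqrt\delta$:
$$\mathbf E_\mu\sum_{i\text{ heavy}}\lambda_i|U_i(x)|\ge\sum_{i\text{ heavy}}\lambda_i|\mathcal C|-\lambda|\mathcal C_{\rm thin}|-\frac{\kappa(F+n)}{\beta\sqrt{\Theta'}}.\tag{12}$$
This also holds trivially when $\delta=0$.

**The other contents are placed nearly optimally.** Let $Y$ record which slots hold which heavy contents. Given $Y$, the law $\pi$ is the Gibbs distribution of the system formed by the other slots and the other contents. That system has at least $M/2\ge2K$ contents, so it is $(4\beta\Theta',2\kappa)$-bounded.

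For a slot $s$ of this system, conditioning on $Y$ in addition to $x_{-s}$ only adds the information that $x_s$ is not heavy. By the chain rule, the expected sum of its single-slot relative entropies is at most $\mathcal E(\mu)$. Theorem 1 with $\alpha=1$ therefore gives
$$\mathbf E_\mu D\big(\mu(\cdot\mid Y)\,\|\,\pi(\cdot\mid Y)\big)\le n+C_2\mathcal E(\mu),\qquad C_2=C(1,4\beta\Theta',2\kappa).$$

Take an optimal configuration $B^*$, and pool its contents with $\lambda_i\le\Theta$ within each type. Deleting at most $n_{\rm hv}$ entries makes this plan fit in the remaining slots. Each deletion costs at most $4\Theta$. By Lemma 1(a) and Lemma 2,
$$\mathbf E_\mu\sum_{i\text{ not heavy}}\lambda_i|U_i(x)|\ge(1-\epsilon)\sum_{\lambda_i\le\Theta}\lambda_i|U_i(B^*)|-4\Theta\,\mathbf E_\mu n_{\rm hv}-\frac{2c\Lambda+C_2\mathcal E(\mu)}\beta.\tag{13}$$

**Choice of constants.** Take $\gamma_0=2c/\epsilon$. Given $\beta\ge\gamma_0$, choose $2=\Theta_0<\dots<\Theta_{\lceil1/\epsilon\rceil}$ so that each consecutive pair $\Theta<\Theta'$ satisfies
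$$\frac{4\Theta(\beta+2c)}{\log\Theta'}+\frac{\kappa(\beta+c)}{\beta\sqrt{\Theta'}}\le\epsilon.$$
For at least one of these pairs, the contents with $\Theta<\lambda_i\le\Theta'$ have total intensity at most $\epsilon\lambda$. They contribute at most $\epsilon\Lambda$ to $h^*$. Use this pair, add (12) and (13), and insert (11). We obtain
$$\mathbf E_\mu h\ge h^*-\lambda|\mathcal C_{\rm thin}|-4\epsilon\Lambda-C_3\mathcal E(\mu),$$
where $C_3$ depends only on $\epsilon,\rho,\kappa,\beta$.

For the uniform start, $D(\mu_0\|\pi)\le\beta\Lambda$. So (8) gives $\sum_{v<t}\mathcal E(\mu_v)\le n\beta\Lambda$. The time average of $C_3\mathcal E(\mu_v)$ is thus at most $\epsilon\Lambda$ once $t\ge C_3\beta n/\epsilon$. ∎

## Appendix E: Proof of Theorem 3

Type $\tau$ has $n_{\tau,r}=|\mathcal I_r\cap\{1,\dots,n_\tau\}|$ slots in band $r$. Call a plan *banded* if $|\mathcal A_\tau\cap\mathcal I_r|\le n_{\tau,r}$ for all $\tau$ and $r$. We first show that this restriction costs little.

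**Lemma 3.** *For each $\sigma$ there is a banded plan $\mathcal A^\sigma$ such that $\mathbf E_\sigma H(\mathcal A^\sigma)\ge(1-4\epsilon)H^*$.*

*Proof:* In any plan, assign each point at which content $i$ is available to one type that provides it. This gives each entry $(i,\tau)$ a *credit* in $[0,4\lambda_i]$, and the credits sum to the value. Deleting entries lowers the value by at most their total credit. We start from an optimal plan and modify it in four steps. Every intermediate plan has value at most $H^*$.

*(i) Separating blocks.* Take a randomly shifted grid of $L\times L$ blocks, and delete the entries of all types whose core meets a block boundary. A core has diameter at most $2$, so this happens to a given type with probability at most $4/L\le\epsilon$. Fix a shift for which the loss is at most $\epsilon H^*$.

The value is now a sum over blocks. In each block separately, rename the contents in use as $1,2,\dots,e$, preserving their order. This cannot lower the value, because $\lambda_i$ is nonincreasing. Recompute the credits, and let $H_b$ be the value in block $b$. Each content in use covers area at least $\rho^2$, so
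$$H_b\ge\rho^2\,i\,\lambda_i\qquad\text{for every content $i$ used in block $b$.}\tag{14}$$

*(ii) Removing distant ranks.* Delete the entries $(i,\tau)$ with $i>qn_\tau$. By (14), such an entry in block $b$ has credit at most $4H_b/(\rho^2qn_\tau)$. A type has at most $n_\tau$ entries, and a block contains at most $TL^2$ types. So block $b$ loses at most $4TL^2H_b/(\rho^2q)\le\epsilon H_b$.

*(iii) Removing types near the end of a band.* So far nothing depends on $\sigma$. Delete the entries of every type for which some $b_r$ lies in the open interval $(n_\tau/q,\,qn_\tau)$. This interval contains at most two powers of $q$, and each of them is one of the $b_r$ with probability at most $1/L$. The expected loss is at most $\epsilon H^*$.

*(iv) Fitting the bands.* Consider a remaining type, and let $n_\tau\in\mathcal I_r$. Then $b_{r-1}\le n_\tau/q$ and $b_r\ge qn_\tau$. By (ii), the type has no content beyond band $r$. In every earlier band it has one slot for each content of that band. In band $r$ it has $n_{\tau,r}=n_\tau-b_{r-1}\ge(1-1/q)n_\tau$ slots and at most $n_\tau$ entries. If it has too many entries there, keep the $n_{\tau,r}$ of largest credit. This loses at most a fraction $1/q\le\epsilon$ of the credit of the type.

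The resulting plan is banded, and the total expected loss is at most $4\epsilon H^*$. ∎

**The loss within one band.** Fix $\sigma$ and a band $r$ with $\bar\lambda_r>0$. Let $\theta_r$ be the number of types with $n_\tau>b_{r-1}$. System $r$ has $m_r=2|\mathcal I_r|$ contents. Each type has at most $m_r/2$ slots in it, so its total number of slots is $n^{(r)}\le m_r\theta_r/2$. By Lemma 1(b) and (c), the BSs in a grid square belong to at most $T$ types. Hence the system is $(4\gamma,T)$-bounded.

Let $C=C(1,4\gamma,T)$ be the constant of Theorem 1, and set
$$t_0=C\log(4\gamma).$$
This depends only on $\epsilon$ and $\rho$.

By time $t$, system $r$ has performed a Poisson number of iterations of Algorithm 1, with mean $n^{(r)}t$. Its initial relative entropy is at most $4\gamma n^{(r)}$. By (2) and convexity, its relative entropy at any time $t\ge t_0$ is at most
$$n^{(r)}+e^{-t/C}\,4\gamma n^{(r)}\le2n^{(r)}\le m_r\theta_r.$$
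Let $\mathcal A^\sigma_r$ be the restriction of $\mathcal A^\sigma$ to $\mathcal I_r$. Apply Lemma 2 with $\beta=\gamma/\bar\lambda_r$. Since cells contain cores,
$$\mathbf E\Big[\sum_{i\in\mathcal I_r}\lambda_i|U_i(V(t))|\ \Big|\ \sigma\Big]\ge H(\mathcal A_r^\sigma)-\frac4\gamma\,\theta_r|\mathcal I_r|\bar\lambda_r.\tag{15}$$
This is trivially true when $\bar\lambda_r=0$ or when the band has no slots.

**Summing over bands.** We have $|\mathcal I_1|\bar\lambda_1\le Q\lambda_1$. For $r\ge2$ we have $|\mathcal I_r|\le Q|\mathcal I_{r-1}|$, and so
$$|\mathcal I_r|\bar\lambda_r\le Q\sum_{i\in\mathcal I_{r-1}}\lambda_i.$$
If $n_\tau>b_{r-1}$, then $\mathcal I_{r-1}\subset\{1,\dots,n_\tau\}$. Therefore
$$\sum_r\theta_r|\mathcal I_r|\bar\lambda_r=\sum_\tau\ \sum_{r:\,b_{r-1}<n_\tau}|\mathcal I_r|\bar\lambda_r\le2Q\sum_\tau\sum_{i\le n_\tau}\lambda_i.$$

Consider the plan $\mathcal A_\tau=\{1,\dots,n_\tau\}$. Each core has area at least $\rho^2$, and each point lies in at most $T$ distinct cores. The value of this plan is thus at least $(\rho^2/T)\sum_\tau\sum_{i\le n_\tau}\lambda_i$, and it is at most $H^*$. Hence the error terms in (15) sum to at most
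$$\frac{8QT}{\gamma\rho^2}H^*=\epsilon H^*.$$

Sum (15) over $r$ and average over $\sigma$. By Lemma 3 and (9),
$$\mathbf E\,h(V(t))\ge(1-5\epsilon)H^*\ge(1-6\epsilon)h^*.\qquad∎$$
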